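# The Degree Threshold for Torpid Mixing of the Wang-Swendsen-Kotecký Algorithm on Planar Graphs of Large Girth

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Łuczak and Vigoda showed that the Wang-Swendsen-Kotecký (WSK) algorithm for sampling $k$-colorings can mix torpidly on planar graphs. Their examples have unbounded degree and many 4-cycles. We determine exactly how far the degree can be lowered once short cycles are excluded. For every sufficiently large fixed $k$, we construct planar graphs of arbitrarily large girth and maximum degree $(k-1)^2+1$ on which the algorithm needs $\exp(\Omega(\sqrt n))$ steps. Conversely, for every fixed $k\ge4$, it mixes in polynomial time on all planar graphs of maximum degree at most $(k-1)^2$ whose girth exceeds an absolute constant. If only 4-cycles are excluded, it mixes in polynomial time, for fixed $k$, up to degree $ck^2$ with $c>0$ a constant. Both upper bounds also hold for the Glauber dynamics and, with other constants, in every proper minor-closed class.

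Keywords: Markov chain Monte Carlo, coloring, torpid mixing, planar graphs, girth

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\Omega$ be the set of its proper $k$-colorings. We study two Markov chains for sampling uniformly from $\Omega$. At a coloring $\sigma$, both pick a uniformly random vertex $v$ and color $c$, and find the component of $v$ in the subgraph induced by the colors $\sigma(v)$ and $c$.

- The *WSK algorithm* [19] exchanges the two colors on this component.
- The *Glauber dynamics* does so only when the component is $\{v\}$.

A chain is *rapidly mixing* on a class of graphs if its mixing time is polynomial in $n$. It is *torpidly mixing* if that time is exponential in a power of $n$. Throughout, $k$ is fixed and the polynomial may depend on $k$.

Łuczak and Vigoda [13] proved that no fixed number of colors makes the WSK algorithm rapidly mixing on all planar graphs. Their example has three vertices of linear degree, tied together by two copies of $K_{2,m}$. We ask how much of this structure is needed. How small can the degree be, and must there be short cycles?

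For general graphs, a recent preprint [21] proves rapid mixing with $\Delta+2$ colors. For planar graphs of large degree, Hayes, Vera and Vigoda [5] proved it when $k>100\Delta/\log\Delta$, and they raised the case of constant $k\ll\Delta$. On trees the mixing time is polynomial for all fixed $\Delta$ and $k\ge4$, although the exponent begins to grow near $\Delta=k\log k$ [12, 17]. Guo and Zhang [4] showed that, with no degree bound, approximately counting the $k$-colorings of a planar graph is NP-hard for $k\ge4$. We know of no rapid mixing result beyond $\Delta=O(k\log k)$ for planar graphs of any fixed girth.

We show that without short cycles the threshold is quadratic in $k$. Our first result is the example.

THEOREM 1.1
There is a constant $k_0$ such that, for all fixed $k\ge k_0$ and $g$, there is an infinite family of planar graphs of girth at least $g$ and maximum degree $(k-1)^2+1$ on which the WSK algorithm is ergodic but has mixing time $\exp(\Omega(\sqrt n))$.

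The degree cannot be reduced even by one.

THEOREM 1.2
There is an absolute constant $\gamma>0$ such that, for every fixed $k\ge4$, both chains are rapidly mixing on the graphs that satisfy the following conditions: $\Delta\le(k-1)^2$, the girth is at least $1/\gamma$, and every subgraph on $N$ vertices has at most $(1+\gamma)N$ edges. For each $h$, the last two conditions hold for all $K_h$-minor-free graphs of girth at least some $g_0(h)$.

Thus, for $k\ge k_0$ and $g\ge g_0(5)$, the WSK algorithm is rapidly mixing on the planar graphs of girth at least $g$ and maximum degree at most $\Delta$ *if and only if* $\Delta\le(k-1)^2$. The quadratic order already appears at girth five.

THEOREM 1.3
For every $h$ there is $c>0$ such that, for every fixed $k$, both chains are rapidly mixing on the $K_h$-minor-free graphs with no 4-cycle and with $\Delta\le ck^2$.

So $O(\sqrt\Delta)$ colors suffice for bounded-degree planar graphs without 4-cycles. When 4-cycles are allowed, order $\Delta/\log\Delta$ colors are needed (see the remark at the end of section 3).

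The equation $\Delta-1=(k-1)^2$ is the Kesten-Stigum bound for colorings of a tree. Janson and Mossel [6] showed that this bound governs reconstruction from very noisy leaves. We do not use their theorem, but it explains the threshold: large girth forces long paths, and these act as noise.

Our example combines the three-part bottleneck of [13] with the series and parallel rules for the Potts model [16] and a Peierls argument. For the upper bounds we remove the vertices in $O(\log n)$ rounds and lose a constant factor in the spectral gap per round. A different decomposition into $O(\log n)$ levels appears in [5], and our estimate for one round follows the martingale and two-scale methods of [11, 3]. The removal of long paths is as in [2]. Polymer expansions were applied to colorings by Sokal [15]. The main new step is to choose the rounds so that the expansion converges for *every* coloring of the remaining vertices, up to the exact threshold.

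## 2 Background

Both chains have symmetric transition matrices $P$, so the uniform distribution $\pi$ is stationary. We use two standard bounds on the mixing time $\tau$ (see [10]). First, if $0<\pi(S)\le1/2$, then $\tau=\Omega(1/\Phi_S)$, where
$$\Phi_S=\frac1{\pi(S)}\sum_{\sigma\in S,\ \sigma'\notin S}\pi(\sigma)P(\sigma,\sigma').$$

For the second, let $\pi_X$ be the marginal of $\pi$ on $X\subseteq V$. Write $\sigma\sim\sigma'$ if two proper colorings of $G[X]$ differ at exactly one vertex, and put
$$\mathcal E_X(f)=\sum_\sigma\pi_X(\sigma)\sum_{\sigma'\sim\sigma}(f(\sigma)-f(\sigma'))^2 .$$
Let $C(X)$ be the least $C\ge0$ such that $\operatorname{Var}_{\pi_X}f\le C\,\mathcal E_X(f)$ for all $f$. Both chains make each single-vertex recoloring with probability $1/(nk)$, and stay put with probability at least $1/k$. Hence both are rapidly mixing if $C(V)$ is polynomial in $n$.

We need the Poincaré inequality under Dobrushin's condition.

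THEOREM 2.1 (see [20])
Let $\mu$ be a positive distribution on a finite product space. Suppose that altering coordinate $j$ changes the conditional law of coordinate $i$ by at most $c_{ij}=c_{ji}$ in total variation, and that $\sum_{j\ne i}c_{ij}\le1/2$ for all $i$. Then $\operatorname{Var}_\mu f\le2\sum_i\mathbb E_\mu\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance given all coordinates except $i$. □

Next we set up the polymer expansion. Put $q=k-1$ and identify the colors with $\mathbb Z_k$. For an edge $e=uv$,
$$\mathbf 1[\sigma(u)\ne\sigma(v)]=\frac qk(1+f_e),\qquad f_e=-\frac1q\sum_{\chi\ne1}\chi(\sigma(u)-\sigma(v)),$$
where $\chi$ runs over the nontrivial characters of $\mathbb Z_k$. Fix $X\subseteq V$ and a proper coloring $\sigma$ of $G[X]$, and color the other vertices independently and uniformly. Then $\pi_X(\sigma)$ is proportional to
$$\Xi(\sigma)=\sum_A\mathbb E\prod_{e\in A}f_e ,$$
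where $A$ ranges over the sets of edges with no edge inside $X$. Each term factorizes over the parts of $A$ that are connected through vertices outside $X$.

For such a part $A$, let $A/X$ be the connected multigraph obtained by identifying its vertices in $X$. Let $s(A)$ be the cycle rank of $A/X$, that is, edges minus vertices plus one. A choice of characters contributes to the expectation only if it is a nowhere-zero flow on $A/X$. There are at most $q^{s(A)}$ such flows, and none if $A/X$ has a bridge.

Accordingly, a *polymer* is a nonempty set $A$ of edges, none inside $X$, which is connected through vertices outside $X$ and for which $A/X$ is bridgeless. Its weight $\mathbb E\prod_{e\in A}f_e$ has absolute value at most $q^{s(A)-|A|}$ for every $\sigma$. It has at most $|A|$ vertices outside $X$. Two polymers are compatible if they share no vertex outside $X$.

Call $X$ *tame* if, for some $0<\alpha\le1$,
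$$\sum_{A\ni v}q^{s(A)-|A|}e^{2\alpha|A|}\le\alpha\qquad\text{for all }v\notin X,$$
where the sum is over the polymers through $v$. The Kotecký-Preiss theorem takes the following form.

THEOREM 2.2 ([7]; see also [1, Theorem 5.4])
If $X$ is tame, then $\Xi>0$ and $\log\Xi=\sum_\Gamma\Psi_\Gamma$. Here $\Gamma$ runs over the clusters of polymers, and $\Psi_\Gamma$ is a constant times the product of their weights. If $|\Gamma|$ is the sum of their sizes, then for all $v\notin X$,
$$\sum_{\Gamma\ni v}\|\Psi_\Gamma\|_\infty\, e^{\alpha|\Gamma|}\le\alpha.\qquad\square$$

For tame $X$ and $u,u'\in X$, possibly equal, let $I(u,u')$ be the sum of $\|\Psi_\Gamma\|_\infty$ over the clusters that meet both $u$ and $u'$. A cluster meets at most $|\Gamma|\le e^{\alpha|\Gamma|}/\alpha$ vertices of $X$. If it meets $u$, it also contains a neighbor of $u$ outside $X$. Therefore
$$\sum_{u'\in X}I(u,u')\le\Delta. \tag{1}$$
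In particular, $\pi_X(\sigma)\le e^{2\Delta}\pi_X(\sigma')$ whenever $\sigma\sim\sigma'$.

## 3 Proofs

We start with the example. For a graph with two terminals, let $w$ be the number of colorings in which the terminals have given equal colors, divided by the number in which they have given distinct colors. Put $t=(w-1)/(w+k-1)$, so that
$$w=w(t)=1+\frac{kt}{1-t}.$$
Parallel composition multiplies the values of $w$. Series composition multiplies the values of $t$, because $t$ is the ratio of the two eigenvalues of the $k\times k$ matrix of counts. A single edge has $t=-1/q$.

A *link* is a plane graph with two terminals of degree one on its outer face, and with $1<w\le2$.

LEMMA 3.1
Let $k\ge5$, and let $R_0$ be a path of even length at least four. Form $R_{i+1}$ by joining $q^2$ copies of $R_i$ in parallel and adding one edge in series at each end. Then some $R_i$ with $i\ge1$ is a link with $w\ge1+1/(2k)$.

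Proof: Let $b=q^2$, and let $t_i$ be the value of $t$ for $R_i$. Then $0<t_0\le1/(2b)$ and $w(bt_{i+1})=w(t_i)^b$. If $0<y=bt\le1/2$, then
$$w(t)^b\ge(1+kt)^b\ge1+ky+\Big(1-\frac1b\Big)\frac{k^2y^2}2>1+ky+2ky^2\ge w(y).$$
So the continuous map $t_i\mapsto t_{i+1}$ moves every point of $(0,1/(2b)]$ strictly upward, and some $t_i$ exceeds $1/(2b)$. Also $t_i<1/b$. Hence
$$1+\frac1{2k}\le w(t_i)\le w(1/b)=\frac{k-1}{k-2}\le2.\qquad\square$$

Fix $k\ge3$, a link $R$, and an integer $m$ with $w^m\ge2^{343}k$. Let $r\le m$ be the least integer with $\lambda:=w^r\ge2^{20}$, so that $\lambda\le2^{21}$.

Place three $a\times a$ grids around a cylinder in the order $Q_1,Q_3,Q_2$. Replace every grid edge by $m$ parallel copies of $R$. In each row, join the facing ends of $Q_1$ and $Q_3$ by a *bundle* of $r$ parallel copies of $R$, and do the same for $Q_3$ and $Q_2$. Join the facing ends of $Q_2$ and $Q_1$ by an ordinary edge. The resulting graph $F(R,m,a)$ is planar and has $\Theta(a^2)$ vertices, and its grid vertices have degree at most $4m$.

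LEMMA 3.2
The WSK algorithm has mixing time $\Omega(2^a)$ on $F(R,m,a)$.

Proof: Sum over the colors inside the links. A coloring of the grid vertices, proper on the ordinary edges, then receives a factor $w^{-m}$ for each bichromatic grid edge and a factor $\lambda$ for each bundle with equally colored ends.

Consider a coloring $\sigma$ of one grid, weighted by the factors $w^{-m}$ alone. Let $Y$ consist of the bichromatic edges that can be reached from the outer face by crossing only bichromatic edges. Let $W$ be the total weight of the colorings with $Y=\emptyset$ and a given boundary color.

Around each face, either all or none of the bichromatic edges lie in $Y$. So the color differences on $Y$ alone sum to zero around every face, and we can write $\sigma=\sigma'+\sigma''$ over $\mathbb Z_k$. Here $\sigma'$ vanishes at a fixed corner and is bichromatic exactly on $Y$, while $\sigma''$ has the remaining bichromatic edges and is constant on the boundary. There are at most $k^{|Y|}$ choices of $\sigma'$, so the colorings with a given $Y$ have total weight at most $kW2^{-343|Y|}$.

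If $|Y|<a$, then the rows and columns avoiding $Y$ form a connected set, on which $\sigma'$ is constant. The ends of all these rows therefore have one color in $\sigma$, which we call the *main color*.

Let $j$ be the total size of the three sets $Y$. We can find these sets by testing the boundary edges and then at most three more edges for each face reached. So there are at most $2^{12a+3j}$ possibilities for them. The total weight of all colorings is at least $\lambda^aW^3$, as we see by giving the boundaries of $Q_1$ and $Q_3$ one color and that of $Q_2$ another. Hence
$$\pi(j\ge a/10)\le k^3\lambda^a\sum_{j\ge a/10}2^{12a-340j}\le2k^32^{-a}.$$

If $j<a/10$, then the main colors $c_1,c_2,c_3$ are defined, and the ordinary edges force $c_1\ne c_2$. If moreover $c_3\notin\{c_1,c_2\}$, then at most $a/5$ bundles have equally colored ends. This event therefore has probability at most $2k^32^{12a}\lambda^{-4a/5}\le2k^32^{-4a}$.

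For $i=1,2$, let $S_i$ be the event that $j<a/10$ and $c_3=c_i$. These events are disjoint, and a reflection exchanges them. So each has probability $1/2-O(2^{-a})$.

Suppose that one transition leads from $\sigma\in S_1$ into $S_2$. In at least $4a/5$ rows, the ends of the bundle between $Q_1$ and $Q_3$ both have color $c=c_1(\sigma)$ before the transition, and have different colors after it. So for some color $c'$, none of these bundles contains a path colored with $c$ and $c'$ between its ends.

Given the colors of the grid vertices, the bundles are independent. A bundle with both ends colored $c$ lacks such a path with probability at most $1/\lambda$. Indeed, exchanging $c$ and $c'$ on the component of its second end is an injection into the colorings with ends $c,c'$. Hence the colorings $\sigma$ in question have probability at most $k2^a\lambda^{-4a/5}$.

By stationarity, the flow into the complement of $S_1\cup S_2$ is $O(2^{-a})$. Thus $\Phi_{S_1}=O(2^{-a})$. □

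Proof of Theorem 1.1: Take $R$ from Lemma 3.1, with $R_0$ of length at least $g$, and let $m=\lfloor q^2/4\rfloor$. Then $w^m=e^{\Omega(k)}\ge2^{343}k$ for large $k$, and $F(R,m,a)$ has maximum degree $q^2+1$.

Deleting the inner vertices of all copies of $R_0$ leaves a forest. So the girth is at least $g$ and the graph is 2-degenerate. The WSK algorithm is ergodic on $d$-degenerate graphs when $k>d$ [8], and Lemma 3.2 completes the proof. □

We turn to the upper bounds. A *peeling* is a sequence $V=X_0\supset X_1\supset\dots\supset X_j=X$ in which each $X_i\setminus X_{i+1}$ is a union of disjoint, pairwise non-adjacent sets, the *blocks of round $i$*. We will give rules that declare, for the peeling built so far, which nonempty subsets of $X$ are *removable*. Only removable sets may be used as blocks.

LEMMA 3.3
Fix $k,\Delta,\ell$ and $\kappa>0$. Suppose that every peeling of $G$ obeying some rule has the following properties:

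(i) $X$ is tame;
(ii) $X$ contains at least $\kappa|X|$ disjoint removable sets;
(iii) a removable set has at most $\ell$ vertices, each with at most $k-2$ neighbors in $X$.

Then $C(V)$ is bounded by a polynomial in $n$ that depends only on $k,\Delta,\ell,\kappa$.

Proof: We write $L$ for constants depending only on these four parameters.

*Choosing a round.* Take the sets given by (ii), and extend $I$ to sets by summation. Give a pair $B,B'$ the weight $I(B,B')$, plus one if they are adjacent. By (1), the weights at each set sum to at most $2\ell\Delta$.

Following Lovász [9], divide the sets into $8\ell\Delta$ classes so as to minimize the total weight within classes. Each set then has weight at most $1/4$ to the rest of its class, since otherwise we could move it. Use a largest class as the next round, and let $X'$ be what remains of $X$. These blocks are non-adjacent, and $|X'|\le(1-1/L)|X|$.

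We reach the empty set after $O(\log n)$ rounds, so it suffices to prove
$$C(X)\le L\,(1+C(X')). \tag{2}$$

*Conditional variance.* For a proper coloring $\xi$ of $G[X']$, let $\mu_\xi$ be the law of the blocks under $\pi_X$ given $\xi$. Its support is a product over the blocks. Altering $B'$ changes the logarithms of the conditional weights on $B$ by at most $2I(B,B')$, up to a common constant. This changes the conditional law by at most $2I(B,B')$ in total variation. By Theorem 2.1,
$$\operatorname{Var}_{\mu_\xi}f\le2\sum_B\mathbb E_{\mu_\xi}\operatorname{Var}_Bf. \tag{3}$$
By (iii), the colorings of $B$ compatible with $\xi$ are connected by single-vertex recolorings. There are at most $k^\ell$ of them, and their conditional probabilities are within a factor $L$ of each other. Hence
$$\mathbb E_\xi\operatorname{Var}_{\mu_\xi}f\le L\,\mathcal E_X(f). \tag{4}$$

*Conditional mean.* Let $\bar f(\xi)=\mathbb E_{\mu_\xi}f(\xi,\cdot)$, and let $\xi\sim\xi'$ differ at $u$. By (iii), we can greedily color the blocks adjacent to $u$ compatibly with both $\xi$ and $\xi'$. Fix such a coloring, and let $\nu$ be $\mu_\xi$ conditioned on it. Let $\psi$ and $\psi'$ be the densities of $\nu$ with respect to $\mu_\xi$ and $\mu_{\xi'}$. Then
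$$\bar f(\xi)-\bar f(\xi')=\mathbb E_\nu[f(\xi,\cdot)-f(\xi',\cdot)]-\operatorname{Cov}_{\mu_\xi}(f,\psi)+\operatorname{Cov}_{\mu_{\xi'}}(f,\psi'). \tag{5}$$

The conditioning event has probability at least $1/L$ under both laws. On this event $\psi$ is constant, and $\psi'$ is proportional to $\Xi(\xi,\cdot)/\Xi(\xi',\cdot)$. By (1), both densities are at most $L$. Moreover, altering a block $B$ changes either density by at most
$$\delta(u,B)=L\big(I(u,B)+\mathbf 1[u\text{ is adjacent to }B]\big).$$
The matrix $\delta$ has bounded row and column sums.

Now fix $\xi$. Its neighbors $\xi'$, at most $k$ for each $u$, give densities $\psi_1,\psi_2,\dots$ associated with vertices $u_1,u_2,\dots$. For real numbers $x_i$, inequality (3) and the Cauchy-Schwarz inequality give
$$\operatorname{Var}_{\mu_\xi}\Big(\sum_ix_i\psi_i\Big)\le2\sum_B\Big(\sum_i|x_i|\,\delta(u_i,B)\Big)^2\le L\sum_ix_i^2 .$$
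Take $x_i=\operatorname{Cov}_{\mu_\xi}(f,\psi_i)$. Then $\sum_i x_i^2=\operatorname{Cov}_{\mu_\xi}(f,\sum_ix_i\psi_i)$, and so
$$\sum_i\operatorname{Cov}_{\mu_\xi}(f,\psi_i)^2\le L\operatorname{Var}_{\mu_\xi}f .$$
The same argument applies to the densities $\psi'$ when $\xi'$ is fixed.

Square (5), multiply by $\pi_{X'}(\xi)$, and sum over all pairs $\xi\sim\xi'$. Since $\nu\le L\mu_\xi$, the first term contributes at most $L\mathcal E_X(f)$. Since $X'$ is tame, $\pi_{X'}(\xi)\le L\pi_{X'}(\xi')$. So by (4) the covariances also contribute at most $L\mathcal E_X(f)$.

Thus $\mathcal E_{X'}(\bar f)\le L\mathcal E_X(f)$. Together with (4) and the identity $\operatorname{Var}f=\mathbb E_\xi\operatorname{Var}_{\mu_\xi}f+\operatorname{Var}\bar f$, this proves (2). □

To verify tameness we cut polymers into paths. A *route* is a path with a direction, whose two ends may coincide, with no inner vertex in $X$ and no edge inside $X$. An *excursion* is a route with both ends in $X$.

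In each application we give routes a weight $\omega$ that is invariant under reversal. We also call certain routes *light*, so that every route or its reverse is light. A route starting outside $X$ is *admissible* if it is light or ends in $X$. For $u\in X$, let $J_X(u)$ be the total weight of the excursions starting at $u$.

A polymer $A$ through $v\notin X$ splits into admissible routes, its *ears*, as follows. Start with $U=\{v\}$. While unused edges remain, one of them meets $U$. Since $A/X$ is bridgeless, this edge begins a route in $A$ from $U$ to $U\cup X$ with no inner vertex in $U$. Take this route as an ear, directing it so that it is light if both ends are in $U$. Then add its inner vertices to $U$.

Counting vertices and edges shows that there are $s(A)$ or $s(A)+1$ ears. Every end of an ear is $v$, a vertex of $X$, or a vertex of degree at least three in $A$.

LEMMA 3.4
The set $X$ is tame if there are $y>0$ and $0<\alpha\le1$ such that

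(a) $q^{s(A)-|A|}e^{3\alpha|A|}\le\prod_Py\,\omega(P)$ for every such splitting of a polymer $A$ into ears $P$;
(b) the admissible routes from any vertex outside $X$ have total weight at most $\alpha/(2y)$.

Proof: A polymer through $v$ is specified by a set of ears starting at $v$, then a set of ears starting at each inner vertex of these, and so on. Give such a specification the value $\prod_Py\,\omega(P)e^{-\alpha|P|}$.

By induction on the depth, the specifications of bounded depth from any vertex have total value at most $e^{\alpha/2}$. Indeed, allowing one more level gives at most
$$\prod_P\Big(1+y\,\omega(P)e^{-\alpha|P|}e^{\alpha(|P|-1)/2}\Big)\le e^{\alpha/2},$$
where the product is over the admissible routes from that vertex. We discard the empty specification and use (a). The sum in the definition of tameness is then at most $e^{\alpha/2}-1\le\alpha$. □

Proof of Theorem 1.2: Here $q\ge3$ and $\Delta\le q^2$. Put
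$$\alpha=\frac1{12q^2},\qquad z=\frac{e^{3\alpha}}q,\qquad\Lambda=q^{16},\qquad\Theta=200q^4 .$$
Then $z\le\min\{0.35,\,q^{-1/2}\}$ and
$$z\sqrt{q^2-1}\le e^{-1/(4q^2)}\le1-\frac1{5q^2}. \tag{6}$$
Since $\Lambda z^p\Theta^2\le40000\,q^{24-p/2}$, we can fix an integer $p$, independent of $q$, such that
$$\Lambda z^p\Theta^2\le\frac\gamma{160\ell},\qquad\text{where }\ell=3p+1\text{ and }\gamma=\frac1{100\ell}. \tag{7}$$

*The rule.* A *thread* of $X$ is a path of $\ell$ vertices, all of degree two in $G[X]$. It consists of three consecutive *sections* of $p$ edges each. For a route $P$, let $\varphi(P)$ be the number of sections of previously removed threads that $P$ traverses from end to end, and set
$$\omega(P)=\Lambda^{\varphi(P)}z^{|P|}.$$
A *candidate* is a thread, or a single vertex of degree at most one in $G[X]$. A candidate is removable if $J_X(u)\le1/(10\ell)$ for each of its vertices $u$. Property (iii) holds because $k\ge4$.

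An *exit* of a block of round $i$ is an edge joining it to $X_{i+1}$. A single vertex has at most one exit, and a thread has one at each end. We regard the vertices of $X$ as singleton blocks of a final round. Every edge between different blocks, unless it lies inside $X$, is then an exit of the earlier block. Consequently:

(∗) A route or cycle that enters a block from a later block, and next leaves it for a later block, traverses a whole thread.

In particular, every cycle of $G/X$ that avoids the edges inside $X$ contains a whole removed thread.

*Light routes.* Deleting the traversed sections cuts a route $P$ into $\varphi(P)+1$ pieces, some possibly without edges. By (∗), the rounds of the blocks along a piece first increase and then decrease. So a piece consists of a *rise* up to its latest block, a *level part* inside that block, and a *fall*. Call $P$ light if the total length of its falls is at most that of its rises. Reversal exchanges rises and falls.

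A rise is determined by its start and its length. This is because, from any vertex of a thread, at most one end can be reached along the thread without traversing a section. From a given start there are at most two sections, at most two level parts of each length, and at most $2(q^2-1)^j$ falls of length $j$.

For a light route, the factor $q^2-1$ for each falling edge may be replaced by a factor $\sqrt{q^2-1}$ for each rising or falling edge. By (6), each piece then contributes at most
$$4\sum_{i,j,l\ge0}\big(z\sqrt{q^2-1}\big)^{i+j}z^l\le\Theta .$$
Thus the light routes from a given vertex that traverse $\varphi$ sections have total weight at most $(2\Lambda z^p)^\varphi\Theta^{\varphi+1}$. By (7), the light routes from any vertex satisfy
$$\sum_P\omega(P)\le2\Theta,\qquad\sum_{P:\ \varphi(P)\ge1}\omega(P)\le\frac\gamma{40\ell}. \tag{8}$$

*Routes ending in $X$.* Suppose that such a route starts in a block $B$ of round $i$. It first runs inside $B$, possibly for no steps. It then either takes an exit or makes an excursion relative to $X_i$. If it has not yet reached $X$, we repeat this description from its current vertex.

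No traversed section is split in this decomposition, so the weights multiply. The weight of an excursion relative to $X_i$ has not changed since round $i$.

From a given vertex there are at most $\ell$ runs inside $B$. Each has weight at most one, because $\Lambda z^p\le1$, and at most two of them end at an exit. Since $B$ was removable, one stage of the description has total weight at most $2z+\ell/(10\ell)\le0.8$. Hence the routes from a given vertex outside $X$ to $X$ have total weight at most $\sum_{j\ge1}0.8^j=4$.

*Property (i).* We apply Lemma 3.4 with $y=q/\Lambda$. Condition (b) holds because
$$y(2\Theta+4)\le404q^{-11}\le\alpha/2 .$$

For (a), let $A$ be a polymer through $v$, and write $s=s(A)$. Deleting one edge from each thread contained in $A$ destroys all cycles of $A/X$. So $A$ contains at least $s$ threads, and hence at least $3s$ sections.

The multigraph $A/X$ has minimum degree at least two, so at most $2s-2$ of its vertices have larger degree. Therefore at least $s+1$ sections have neither such a vertex nor $v$ in their interior. Each of these is traversed by an ear. Thus $\sum_P\varphi(P)$ is at least the number of ears, which in turn is at least $s$. This gives $\prod_Py\,\omega(P)\ge q^sz^{|A|}$, which is (a).

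*Property (ii).* Let $N=|X|$. We first find $\gamma N$ disjoint candidates. This is immediate if $G[X]$ has at least $\gamma N$ vertices of degree at most one.

Otherwise, the edge bound shows that $\deg(u)-2$ sums to at most $4\gamma N$ over the vertices of degree at least three in $G[X]$. There are thus at most $4\gamma N$ of them, with total degree at most $12\gamma N$. The vertices of degree two number at least $(1-5\gamma)N$. They form at most $7\gamma N$ paths and, by the girth condition, at most $\gamma N$ cycles. Cutting these up gives at least $(1-5\gamma-8\gamma\ell)N/\ell\ge\gamma N$ disjoint threads.

Every excursion traverses a section, by (∗), and is light in at least one direction. So (8) gives
$$\sum_{u\in X}J_X(u)\le\frac{\gamma N}{20\ell}.$$
At most $\gamma N/2$ vertices have $J_X(u)>1/(10\ell)$. Hence at least $\gamma N/2$ of our candidates are removable, and Lemma 3.3 gives rapid mixing.

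*Minor-free graphs.* By Mader's theorem [14], there is an integer $d=d(h)$ such that a $K_h$-minor-free graph has at most $d$ edges per vertex. We use Thomassen's contraction argument [18]. Let $\rho=\lceil d/\gamma\rceil$, and suppose that the girth exceeds $8\rho+2$.

Consider a connected subgraph that has $N$ vertices and contains a cycle. Choose a maximal set of its vertices at pairwise distance more than $2\rho$. Assign every vertex to the nearest of these, breaking ties in a fixed order. The resulting cells are connected, have radius at most $2\rho$, and have more than $\rho$ vertices each.

By the girth condition, the cells induce trees and any two are joined by at most one edge. Contracting the cells shows that there are at most $N+dN/\rho\le(1+\gamma)N$ edges. □

Proof of Theorem 1.3: With $d=d(h)$ as above, put
$$D=8d(d+1),\qquad\zeta=\frac1{100(D+2)},\qquad K=(e^3/\zeta)^{2D},\qquad\Delta_0=(q/K)^2 .$$
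We may assume that $G$ has an edge. If $c$ is small enough, then $1\le\Delta\le ck^2$ implies $\Delta\le\Delta_0$ and $k\ge D+2$.

*The rule.* All blocks are single vertices. Consider an edge $xu$ where $x$ has been removed, and $u$ was removed later or is still in $X$. Call it a *tree edge* if $u$ is the only neighbor of $x$ in the last set $X_i$ that contains $u$. Its *upward* direction is from $x$ to $u$.

Each vertex has at most one upward tree edge, so the tree edges form a forest in $G/X$. A tree edge remains one as the peeling continues. Let $T(P)$ be the number of tree edges of a route $P$, and put
$$\omega(P)=\zeta^{|P|}\Delta_0^{-T(P)/2}.$$
Call $P$ light if it uses at least as many tree edges upward as downward.

For $u\in X$, let $d_X(u)$ count the neighbors of $u$ that either lie in $X$ or have at least two neighbors in $X$. Declare $u$ removable if $d_X(u)\le D$ and $J_X(u)\le1/100$. Property (iii) is clear.

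*Property (i).* A removed vertex has at most one upward tree edge, at most $\Delta_0$ downward tree edges, and at most $D$ other edges. So the light routes of length $j$ starting there have total weight at most $((D+2)\zeta)^j=100^{-j}$.

A route to $X$ from a vertex of round $i$ begins with either an edge into $X_i$ or an excursion relative to $X_i$. The weights of these excursions have not increased since round $i$. So these beginnings have total weight at most $D\zeta+1/100\le1/50$. Iterating, the routes to $X$ have total weight at most $1/49$. This proves condition (b) of Lemma 3.4 with $y=\alpha=1$.

For a polymer $A$, let $M=|A|-s(A)\ge1$ be the number of edges in a spanning tree of $A/X$. Then $A$ has at most $M$ tree edges. Charging each edge to its earlier end gives $|A|\le D(M+1)\le2DM$. Therefore
$$q^{-M}e^{3|A|}=K^{-M}e^{3|A|}\Delta_0^{-M/2}\le\prod_P\omega(P),$$
which is condition (a).

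*Property (ii).* For each vertex outside $X$ with at least two neighbors in $X$, choose a pair of these neighbors. The pairs are distinct, because $G$ has no 4-cycle, and they are the edges of a minor of $G$ on $X$. So there are at most $d|X|$ such vertices. Together with $X$ they span at most $d(d+1)|X|$ edges. Hence
$$\sum_{u\in X}d_X(u)\le D|X|/4 .$$

It follows that the bound $100^{-j}$ for light routes also holds on average over starting points in $X$. Excursions have length at least two, so
$$\sum_{u\in X}J_X(u)\le2|X|\sum_{j\ge2}100^{-j}\le|X|/4000 .$$
By the last two inequalities, at least half of the vertices of $X$ are removable. Lemma 3.3 completes the proof. □

Remark. The condition on 4-cycles cannot be dropped from Theorem 1.3. For any $k\ge3$, the path with two edges is a link with $w=(k-1)/(k-2)$, so Lemma 3.2 applies with $m=O(k\log k)$. This gives 2-degenerate planar graphs of maximum degree $O(k\log k)$ on which the WSK algorithm is torpidly mixing. Thus the order $\Delta/\log\Delta$ in [5] is best possible for general planar graphs, even when $\Delta$ is constant. We have not optimized $k_0$ or $g_0$, and we do not know whether the threshold at girth five is $(1+o(1))k^2$.

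## References

[1] S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[2] A. Galluccio, L. A. Goddyn, and P. Hell. High-girth graphs avoiding a minor are nearly bipartite. *J. Combin. Theory Ser. B*, 83:1–14, 2001.

[3] N. Grunewald, F. Otto, C. Villani, and M. G. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.*, 45:302–351, 2009.

[4] H. Guo and X. Zhang. Approximating spin systems on planar graphs. arXiv:2608.06172, 2026.

[5] T. P. Hayes, J. C. Vera, and E. Vigoda. Randomly coloring planar graphs with fewer colors than the maximum degree. *Random Structures Algorithms*, 47:731–759, 2015.

[6] S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 32:2630–2649, 2004.

[7] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 103:491–498, 1986.

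[8] M. Las Vergnas and H. Meyniel. Kempe classes and the Hadwiger conjecture. *J. Combin. Theory Ser. B*, 31:95–104, 1981.

[9] L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1:237–238, 1966.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[11] S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 156:399–433, 1993.

[12] B. Lucier and M. Molloy. The Glauber dynamics for colorings of bounded degree trees. *SIAM J. Discrete Math.*, 25:827–853, 2011.

[13] T. Łuczak and E. Vigoda. Torpid mixing of the Wang-Swendsen-Kotecký algorithm for sampling colorings. *J. Discrete Algorithms*, 3:92–100, 2005.

[14] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 174:265–268, 1967.

[15] A. D. Sokal. Bounds on the complex zeros of (di)chromatic polynomials and Potts-model partition functions. *Combin. Probab. Comput.*, 10:21–77, 2001.

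[16] A. D. Sokal. The multivariate Tutte polynomial (alias Potts model) for graphs and matroids. In *Surveys in Combinatorics 2005*, pages 173–226. Cambridge University Press, 2005.

[17] P. Tetali, J. C. Vera, E. Vigoda, and L. Yang. Phase transition for the mixing time of the Glauber dynamics for coloring regular trees. *Ann. Appl. Probab.*, 22:2210–2239, 2012.

[18] C. Thomassen. Girth in graphs. *J. Combin. Theory Ser. B*, 35:129–141, 1983.

[19] J.-S. Wang, R. H. Swendsen, and R. Kotecký. Antiferromagnetic Potts models. *Phys. Rev. Lett.*, 63:109–112, 1989.

[20] L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 34:1960–1989, 2006.

[21] The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. Preprint, arXiv:2612.51126.
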